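# On the Privacy of Minibatch SGD Without Added Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Private training algorithms add noise to every gradient, although a minibatch gradient is already random. Whether sampling alone makes the published gradients differentially private has been understood at two extremes. If gradients take few values, a record hides among copies of itself. If they are real numbers published exactly, an adversary who knows the other records can read the minibatch off the sum. Finite-precision training lies between the two.

We locate the transition. Consider $n$ independent records with smoothly distributed gradients in $\mathbb R^d$, and minibatch sums of size $k$ published to $q$ bits per coordinate. For $k$ from about $d$ to about $n/d^2$, privacy has a sharp threshold at $dq=k\log_2(n/k)$. Below it, with high probability over the data, the whole transcript of $E$ epochs is $(\varepsilon,\delta)$-private with $\varepsilon=\tilde O(\sqrt{dE/n})$, which is optimal up to logarithms. Above it, a record can be detected the first time it is sampled. In fixed dimension, the same threshold holds for analytic models with nondegenerate gradients, including logistic regression.

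## 1 Introduction

Stochastic gradient descent (SGD) is usually made differentially private by clipping each gradient and adding Gaussian noise to each minibatch sum [1, 5]. Yet the sum is random before any noise is added. For a batch of size $k$, it fluctuates by order $\sqrt k$ in every direction in which the gradients vary, and the central limit theorem suggests treating this fluctuation as free Gaussian noise. Hyland and Tople [15] asked whether the randomness of SGD can be used for privacy, and studied the question empirically.

The central limit theorem cannot answer it. An adversary in the sense of differential privacy knows every record but one. To this adversary the sum is a discrete variable, and its low-order digits may identify the minibatch. The rigorous results of Liu, Wang and Xia [20] cover two situations.

**Theorem 1** (Informal summary of earlier results [20]). *Let the records be independent. If a gradient takes one of constantly many values, each with probability bounded below, then publishing a minibatch average is private on most datasets. If gradients are continuously distributed and the average is published exactly, it is not.*

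*Neither statement covers ordinary finite-precision arithmetic.* A gradient with $d$ coordinates and $q$ bits per coordinate has about $2^{dq}$ possible values. Hiding a record among identical ones therefore takes $2^{\Omega(dq)}$ records, while the negative result assumes $q=\infty$. This leaves the following problem.

> With $n$ records and minibatches of size $k$, how many bits of each minibatch gradient can SGD publish before its own sampling stops protecting the records?

### 1.1 Our Contribution

We show that the answer is $(1+o(1))\,k\log_2(n/k)$ bits, the entropy of the minibatch. Suppose the gradients are sub-Gaussian and smoothly distributed, in the sense of Definition 1 with $b=1$ and constant $\sigma$. Let $k$ lie between $d$ and $n/d^2$, up to logarithmic factors, and fix $c>0$.

- If $dq\le(1-c)k\log_2(n/k)$, then with high probability over the data, all gradients of $E$ epochs are jointly $(\varepsilon,\delta)$-private with $\varepsilon=\tilde O(\sqrt{dE/n})$, whenever this quantity is at most one (Theorem 3). The adversary may know the dataset, choose the replacement record, and control the optimizer.
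- If $dq\ge(1+c)k\log_2(n/k)$, then every dataset has a neighbor that is detected almost as soon as the changed record is sampled (Theorem 4).
- The value of $\varepsilon$ is optimal up to logarithmic factors (Proposition 1).

At logarithmic word length, the positive result needs $\tilde O(d^3)$ records in place of $2^{\Omega(dq)}$. Our theorems also allow gradients that lie on a low-dimensional surface, provided a sum of several of them is smooth. This covers analytic models in fixed dimension (Lemma 4).

The proof finds a binomial mechanism inside the minibatch sum. A Fourier argument shows that, below the threshold, the low-order digits of the sum are so well mixed that adding a tiny amount of noise would go unnoticed. With this imaginary noise in place, a second moment argument shows that each block of $\tilde O(d)$ gradients is likely to contain a fair coin flip in the direction of the changed record.

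**Organization of the paper.** Section 2 discusses earlier work. Section 3 proves that rounded minibatch sums hide a shift. Section 4 derives the guarantee for SGD and the matching lower bounds. Sections 5 and 6 give open problems and limitations, and the appendices contain the remaining proofs.

## 2 Related Work

Sampling amplifies the privacy of a mechanism that is already private [3]. Sampling without noise was analyzed by Chaudhuri and Mishra [7] and by Li, Qardaji and Su [19], whose guarantees require rare values to be few or suppressed. The closest work to ours is [20]. It introduces smoothed differential privacy, in which the data are random but known to the adversary, and we use the same kind of guarantee.

Another line of work obtains privacy from the adversary's uncertainty about the other records [4, 6]. For gradient sums, this approach gives bounds on mutual information [13] and on membership inference [18]. These bounds do not apply when the other records are known. Recent work on rounding in private mechanisms, such as [17], still adds noise. We know of no earlier result that determines the precision at which noiseless minibatch gradients stop being private.

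Several of our tools have a history. Impagliazzo and Naor [16] observed that a modular subset sum of uniform numbers is nearly uniform when it is shorter than the description of the subset. Our Fourier estimate follows the analysis of random Cayley graphs by Alon and Roichman [2]; see also [9]. For real numbers, Natale, Ferré, Giambartolomei, Giroire and Mallmann-Trenn [22] showed that sums of $k$ out of $n$ random values approximate a target with a precision governed by $\log\binom nk$. Their second moment computation, which extends that of Lueker [21], treats small and large overlaps of two subsets separately. We use this division in Lemma 3. Since we need the distribution of the sum in high dimension, we combine it with the truncation method of Han and Verdú [14]. Lemma 1 joins the Bernoulli part decomposition [8] to the binomial mechanism [10].

## 3 Rounded Minibatch Sums

Throughout, $n\ge3$, $|\cdot|$ is the Euclidean norm, and $d_{\rm TV}$ is total variation distance. For an integer $q\ge0$, let $Q(x)=2^{-q}\lfloor 2^qx\rfloor$, applied coordinatewise. The cubes on which $Q$ is constant are called *cells*. We write $X\approx_{\varepsilon,\delta}X'$ if
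$$\Pr(X\in\mathcal E)\le e^\varepsilon\Pr(X'\in\mathcal E)+\delta$$
for every event $\mathcal E$, and likewise with $X$ and $X'$ exchanged.

**Definition 1** (regular). Let $b\ge1$ be an integer and let $0<\sigma\le1$. A law $P$ on $\mathbb R^d$ is *$(b,\sigma)$-regular* if:

(a) $\mathbb E\exp(\langle u,Y\rangle^2)\le2$ for $Y\sim P$ and every unit vector $u$;

(b) the sum $\Sigma$ of $b$ independent samples from $P$ satisfies $d_{\rm TV}(\Sigma+h,\Sigma)\le|h|/\sigma$ for all $h\in\mathbb R^d$.

We fix a clipping radius $G\ge3\sqrt{d+\ln n}$ and write $\operatorname{clip}(x)=x\min(1,G/|x|)$. A regular law satisfies
$$\Pr(|Y|>G)\le\frac1n,\qquad \big|\mathbb Ee^{i\langle\omega,Y\rangle}\big|\le\Big(\frac{\pi}{\sigma|\omega|}\Big)^{1/b}.\tag{1}$$
For the first bound, a $1/2$-net of the sphere gives $\Pr(|Y|>G)\le2\cdot5^de^{-G^2/4}$. For the second, apply (b) with $h=\pi\omega/|\omega|^2$, which changes the sign of $\mathbb Ee^{i\langle\omega,\Sigma\rangle}$.

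The next theorem is the core of the paper.

**Theorem 2.** *There are absolute constants $c_0,C$ with the following property. Let $Y_1,\dots,Y_n$ be independent random vectors whose average law $P$ is $(b,\sigma)$-regular. Let $L\ge\ln n$, put*
$$m=\lceil c_0b^2G^2L/\sigma^2\rceil,$$
*and let $K\ge dq+m$. Assume that*
$$CmL\le k\le n,\qquad n\ge Cm^2K,\qquad dq\le k\log_2\frac{n}{CK}.\tag{2}$$
*Let $\mu$ be the empirical law of $\operatorname{clip}(Y_1),\dots,\operatorname{clip}(Y_n)$. Call a law admissible if it is supported in the ball of radius $G$ and is within total variation $2/\sqrt n$ of $\mu$.*

*With probability at least $1-e^{-2K}$ over the $Y_i$, the following holds. For every sum $S$ of $k-1$ independent vectors with admissible laws, and all $|a|,|a'|\le G$,*
$$Q(S+a)\approx_{\varepsilon_0,\delta_0}Q(S+a'),\qquad \varepsilon_0=\sqrt{CmL/k},\quad\delta_0=40e^{-L}.$$

*Remark.* In the conclusion the $Y_i$ are fixed, and only the draws that form $S$ are random. The $Y_i$ need not be identically distributed, so they may be random perturbations of fixed points.

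### 3.1 Proof of Theorem 2

We choose $c_0$ large and then $C$ large. In this proof, constants hidden by $O(\cdot)$ depend on neither. The hypotheses imply $d,G,1/\sigma\le n$. Set
$$\zeta=e^{-L},\qquad R=4n^{b+3},\qquad s=\zeta/R,$$
so that $\ln(1/s)=O(bL)$.

The first lemma turns a weak bound on each summand into a strong bound on the sum. It is proved in Appendix A.

**Lemma 1.** *There is an absolute constant $c_1>0$ such that the following holds. Let $\Sigma=X_1+\dots+X_B$, where the $X_j$ are independent and $d_{\rm TV}(X_j+v,X_j)\le1/2$. For an integer $r$ and a real $t$, both in $[1,c_1B]$,*
$$\Sigma+rv\approx_{\varepsilon,e^{-t}}\Sigma,\qquad\varepsilon=O\Big(\frac{r^2+r\sqrt{Bt}}{B}\Big).$$

In particular, Lemma 1 applies to a shift $h$ of a sum of $j$ samples from $P$. Group the samples into $B=\lfloor j/b\rfloor$ sums of $b$, choose $r\ge2|h|/\sigma$, and take $v=h/r$. Adding further independent terms preserves the conclusion.

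The second lemma says that very small shifts are invisible after rounding. It is the only place where the last inequality of (2) is used. It is proved in Appendix B.

**Lemma 2.** *With probability at least $1-e^{-2K}/2$, every $S$ as in Theorem 2 satisfies*
$$d_{\rm TV}\big(Q(S+v+h),Q(S+v)\big)\le10\zeta\qquad\text{for all }v\in\mathbb R^d,\ \|h\|_\infty\le s.$$

The third lemma supplies the hypothesis of Lemma 1. Let $U$ be uniform on $[-s/n,s/n]^d$.

**Lemma 3.** *With probability at least $1-e^{-2K}/2$, the following holds. If $X_1,\dots,X_m,U$ are independent and the $X_j$ have admissible laws, then $\Xi=X_1+\dots+X_m+U$ satisfies $d_{\rm TV}(\Xi+v,\Xi)\le1/2$ for all $|v|\le2G$.*

*Proof.* We compare $m$ draws from the sample with $m$ fresh draws $\bar Y_1,\dots,\bar Y_m$ from $P$. Let $f_0$ be the density of $U$, and let $f_j(y)=\mathbb Ef_0(y-\bar Y_1-\dots-\bar Y_j)$. Call $(x_1,\dots,x_m;y)$ *typical* if
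$$f_{m-|A|}\Big(y-\sum_{j\in A}x_j\Big)\le m^{|A|}f_m(y)\qquad\text{for every }A\subseteq[m].$$
By treating small and large sets $A$ separately, we show in Appendix C that
$$\Pr\Big(\big(\bar Y_1,\dots,\bar Y_m;\textstyle\sum_j\bar Y_j+U\big)\text{ is not typical}\Big)\le\frac3m.\tag{3}$$

For $I\in[n]^m$, write $Y_I=(Y_{I_1},\dots,Y_{I_m})$ and $\Sigma_I=\sum_jY_{I_j}$. The sum of $U$ and $m$ unclipped draws from the sample has density
$$F(y)=n^{-m}\sum_If_0(y-\Sigma_I).$$
Define $\tilde F(y)$ by keeping only the terms for which $I$ has distinct entries and $(Y_I;y)$ is typical.

Since $P$ is the average of the laws of the $Y_i$, every nonnegative function $\varphi$ of $j$ vectors satisfies
$$n^{-j}\sum_{I\in[n]^j\text{ distinct}}\mathbb E\varphi(Y_I)\le\mathbb E\varphi(\bar Y_1,\dots,\bar Y_j).\tag{4}$$
Hence $\mathbb E\tilde F\le f_m$. By (3), (4) and $n\ge m^3$, we also have $\mathbb E\int\tilde F\ge1-m^2/n-3/m\ge1-4/m$.

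For the second moment, fix $I$ with distinct entries and condition on $Y_I$, with $(Y_I;y)$ typical. Group the tuples $I'$ with distinct entries by the set $A$ of positions of $I$ whose indices also occur in $I'$. There are at most $m^{|A|}$ ways to place these indices in $I'$. The other vectors of $Y_{I'}$ are independent of $Y_I$. Thus (4) and typicality give
$$
\begin{aligned}
n^{-m}\sum_{I'}\mathbb E\big[f_0(y-\Sigma_{I'})\mid Y_I\big]
&\le\sum_{A\subseteq[m]}\Big(\frac mn\Big)^{|A|}f_{m-|A|}\Big(y-\sum_{j\in A}Y_{I_j}\Big)\\
&\le\Big(1+\frac{m^2}{n}\Big)^mf_m(y)\le e^{1/C}f_m(y).
\end{aligned}
$$
It follows that $\mathbb E\tilde F^2\le e^{1/C}f_m\,\mathbb E\tilde F\le e^{1/C}f_m^2$. Therefore
$$\mathbb E\int_{f_m>0}\frac{(\tilde F-f_m)^2}{f_m}\le e^{1/C}-1+\frac8m.$$
Where $f_m=0$, we have $\tilde F=0$ almost surely. By Cauchy–Schwarz and $\tilde F\le F$,
$$\mathbb E\|F-f_m\|_1\le\frac4m+\Big(e^{1/C}-1+\frac8m\Big)^{1/2}.$$

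Let $\Phi$ be the total variation distance between $f_m$ and the law of $U$ plus $m$ draws from $\mu$. By (1), clipping contributes at most $m/n$ to $\mathbb E\Phi$. So $\mathbb E\Phi\le1/20$ for large $c_0$ and $C$. Changing one $Y_i$ changes $\Phi$ by at most $m/n$, and McDiarmid's inequality gives
$$\Pr(\Phi>1/10)\le e^{-n/(200m^2)}\le e^{-2K}/2.$$

Suppose that $\Phi\le1/10$. Replacing $\mu$ by admissible laws costs at most $2m/\sqrt n\le1/10$, so $\Xi$ is within distance $1/5$ of $f_m$. Apply Lemma 1 to $m$ samples from $P$, with $r=\lceil4G/\sigma\rceil$ and $t=4$. It shows that $f_m$ is within $O(c_0^{-1/2})+e^{-4}\le1/10$ of its translate by $v$. The triangle inequality gives $d_{\rm TV}(\Xi+v,\Xi)\le1/2$. ∎

*Proof of Theorem 2.* Assume the conclusions of Lemmas 2 and 3. Split $S$ into $B=\lfloor(k-1)/m\rfloor$ blocks of $m$ terms and a remainder. Add an independent copy of $U$ to each block, and call the resulting total $S^+$.

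Apply Lemma 1 to the blocks, with $v=a-a'$, $r=1$ and $t=L$. For large $C$ it gives $S^++a\approx_{\varepsilon_0,\zeta}S^++a'$. This relation is preserved by $Q$.

The vector $S^+-S$ is independent of $S$ and has sup norm at most $s$. By Lemma 2, removing it changes each of the two rounded laws by at most $10\zeta$. Since $\varepsilon_0\le1$, the additive error is at most $\zeta+10(1+e)\zeta\le40\zeta$. ∎

## 4 Privacy of SGD Without Added Noise

Let $W$ be the finite set of representable parameter vectors. Let $\gamma(w,z)\in\mathbb R^d$ be the gradient at $w$ of the loss on a record $z$. On a dataset $\mathbf z=(z_1,\dots,z_n)$, the mechanism $\mathcal M$ runs for $T$ rounds. In round $t$:

1. The optimizer chooses $w_t\in W$ as a possibly randomized function of the transcript so far.
2. Secret indices $I_1,\dots,I_k$ are drawn independently and uniformly from $[n]$.
3. The mechanism publishes $w_t$ and $y_t=Q\big(\sum_{j=1}^k\operatorname{clip}(\gamma(w_t,z_{I_j}))\big)$.

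This includes projected SGD, momentum methods and adaptive methods. We say that $\mathcal M$ is *$(\varepsilon,\delta)$-private at $\mathbf z$* if $\mathcal M(\mathbf z)\approx_{\varepsilon,\delta}\mathcal M(\mathbf z')$ for every $\mathbf z'$ obtained by replacing one record. Differential privacy is privacy at every dataset.

Let $\mathbf Z=(Z_1,\dots,Z_n)$ consist of independent records, and let $\bar Z$ have their average law. We call the data *$(b,\sigma)$-regular* if the law of $\gamma(w,\bar Z)$ is $(b,\sigma)$-regular for every $w\in W$. The following examples are verified in Appendix G.

**Lemma 4.**

1. *Consider regression with loss $|\langle w,x\rangle-y|$ and $|w|\le1$. Let each record be a fixed point of $\mathbb R^{d+1}$ plus an independent $N(0,\sigma^2I)$ vector. If the average law of the features satisfies condition (a), the data are $(1,\sigma)$-regular in every dimension.*
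2. *Let the records $(x,y)$ be i.i.d., with finitely many labels. Given its label, let $x\in\mathbb R^p$ have a smooth, compactly supported density. Let $\gamma$ be real analytic in $(w,x)$, and let $W_0$ be compact. Suppose that $x\mapsto\langle u,\gamma(w,x,y)\rangle$ is nonconstant for all $u\ne0$, $w\in W_0$ and labels $y$. Then, after scaling the loss by a constant, there are $b,\sigma$ such that the data are $(b,\sigma)$-regular for every $W\subseteq W_0$. This applies to logistic regression.*

From now on, for $0<\delta<1$, we set
$$L=\ln\frac{nT}\delta,\qquad m=\lceil c_0b^2G^2L/\sigma^2\rceil,\qquad K=\ln|W|+dq+m.$$

**Theorem 3** (Privacy below the threshold). *Let the data be $(b,\sigma)$-regular and assume (2). With probability at least $1-e^{-K}$ over $\mathbf Z$, for every optimizer, $\mathcal M$ is $(\varepsilon,\delta)$-private at every dataset that differs from $\mathbf Z$ in at most $\sqrt n$ records. Here*
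$$\varepsilon=O(\lambda+\lambda^2),\qquad\lambda=\frac{L\sqrt{mkT}}{n}.$$

*Proof Idea.* Theorem 2 holds for all $w\in W$ at once, by a union bound. It says that any one slot of the minibatch is hidden by the others. A slot contains the changed record with probability $1/n$, so one round loses $O(k\varepsilon_0/n)$. Composition over the rounds gives the result. The full proof is in Appendix D.

For example, take $b=1$, constant $\sigma$, $G=3\sqrt{d+\ln n}$, and words of $O(L)$ bits for parameters and gradients. Then $m$ and $K$ are $\tilde O(d)$. Condition (2) asks for a batch of size $d$ and a dataset of size $d^3$, up to logarithmic factors. After $E=kT/n$ epochs, $\lambda=\tilde O(\sqrt{dE/n})$.

Because Theorem 3 covers a neighborhood of $\mathbf Z$, the propose-test-release method [11] turns it into a worst-case guarantee. The proof is also in Appendix D.

**Corollary 1.** *Under the same assumptions, there is an algorithm that is $(\varepsilon+2L/\sqrt n,\delta)$-differentially private on all datasets, and that either refuses to run or runs $\mathcal M$ unchanged. On $\mathbf Z$ it refuses with probability at most $\delta+e^{-K}$.*

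*Liu, Wang and Xia [20].* Smoothed differential privacy bounds the expectation, over the data, of the smallest valid $\delta$. Since $e^{-K}\le\delta$, Theorem 3 bounds this expectation by $2\delta$. It does so even when no two records have the same rounded gradient.

### 4.1 Lower bounds

There are $\binom{n+k-1}{k}$ possible minibatches, viewed as multisets. Privacy fails once the precision exceeds the logarithm of this number by a small margin.

**Theorem 4** (Exposure above the threshold). *Let the data be $(b,\sigma)$-regular, with $d,k,1/\sigma\le n$. Put $\Delta=dq-\log_2\binom{n+k-1}{k}$. For a large absolute constant $C_1$, assume that either*
$$b=1\ \text{ and }\ \Delta\ge C_1dL,\qquad\text{or}\qquad\Delta\ge C_1db\,\big(d+\sqrt k\,L^{3/2}\big).$$
*Then for every optimizer and every dataset $\mathbf z$, there are a neighbor $\mathbf z'$ and an event $\mathcal E$ such that*
$$\Pr(\mathcal M(\mathbf z)\in\mathcal E)\le\delta,\qquad\Pr(\mathcal M(\mathbf z')\in\mathcal E)\ge\Big(1-\frac{3k}n\Big)\big(1-e^{-kT/n}\big).$$

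The proof, in Appendix E, uses a replacement record drawn from the data distribution. Combining the two theorems locates the threshold.

**Corollary 2** (Sharp threshold). *For every $0<c<1$ and $A\ge1$ there is a constant $C'$ such that the following holds. Let the data be $(b,\sigma)$-regular, let $\ln|W|\le Ad(q+L)$, and suppose that*
$$C'mL\le k\le\frac{n}{C'm^2L}.$$
*If $b>1$, suppose also that $k\ge C'd^2b^2L^3$.*

1. *If $dq\le(1-c)k\log_2(n/k)$, the conclusion of Theorem 3 holds.*
2. *If $dq\ge(1+c)k\log_2(n/k)$, the conclusion of Theorem 4 holds.*

*Proof.* Note that $n/k\ge C'$ and $dL\le m\le k/C'$.

In the first case, $K=O(Ak\log_2(n/k))=O(AkL)$, so the first two conditions in (2) hold for large $C'$. The third holds because
$$\log_2\frac n{CK}\ge\log_2\frac nk-\log_2\log_2\frac nk-\log_2O(CA)\ge(1-c)\log_2\frac nk.$$

In the second case, $\binom{n+k-1}k\le(2en/k)^k$ gives $\Delta\ge k(c\log_2(n/k)-3)\ge k$. The lower bounds on $k$ then imply the hypothesis of Theorem 4. ∎

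For the fixed-dimensional models of Lemma 4(2), with $G=3\sqrt{d+\ln n}$, the corollary covers batch sizes from order $L^3$ to order $n/L^5$.

Finally, the privacy loss in Theorem 3 cannot in general be improved by more than logarithmic factors. The proof is in Appendix F.

**Proposition 1.** *Let $\gamma(w,z)=z$ and $Z_i\sim N(0,I/4)$, so that the data are $(1,1)$-regular. Let $2^q\ge10n$, $\delta\le1/(24n)$ and $\varepsilon\le1$. With probability at least $1-e^{-n/2}$, if $\mathcal M$ is $(\varepsilon,\delta)$-private at $\mathbf Z$, then $\varepsilon\ge G\sqrt{kT}/(3n)$.*

## 5 Conclusions

On regular data, and in the range of Corollary 2, minibatch sampling protects the records as long as a published gradient has fewer bits than the minibatch has entropy. Below this threshold, the bound on the privacy loss does not depend on the precision.

Three questions remain. Our proof needs about $d^3$ records, while Proposition 1 forces only about $d$ for one epoch at constant $\varepsilon$. We have not treated Poisson sampling or sampling without replacement. Lastly, our attack enumerates minibatches, so privacy against efficient adversaries may persist above the threshold.

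## 6 Limitations and Impact

**Limitations.** The minibatch indices must stay secret, and the gradients must vary in every direction. Models with more parameters than the batch size fall outside Theorem 3. The constants are not optimized, and we do not know how to run the test of Corollary 1 efficiently. We round an exactly computed sum, although Appendix D shows that $O(bL)$ guard bits are enough.

**Impact.** The results describe the protection that unmodified minibatch gradients already provide. They do not improve on the accuracy of private training with added noise. Since regularity is hard to certify on real data, they are not a reason to remove noise from a deployed system.

## Appendix A. Proof of Lemma 1

The minimum of the laws of $X_j$ and $X_j-v$ has mass at least $1/2$. Scale it to a measure $\vartheta$ of mass exactly $1/2$. The law of $X_j$ dominates both $\vartheta$ and its translate by $v$, and hence dominates their average. We may therefore write
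$$X_j=A_j+\iota_j\beta_jv,$$
where $\iota_j,\beta_j$ are fair bits and $\beta_j$ is independent of $(A_j,\iota_j)$.

Condition on all the pairs $(A_j,\iota_j)$. Then $\Sigma$ is a constant plus $v\cdot\operatorname{Bin}(J,1/2)$, where $J=\sum_j\iota_j$. By Hoeffding's inequality, $J\ge B/4$ except with probability $e^{-B/8}$.

Fix such a $J$ and let $p$ be the binomial mass function. If $x$ and $x+1$ lie in $[J/4,3J/4]$, then
$$\Big|\ln\frac{p(x+1)}{p(x)}\Big|=\Big|\ln\frac{J-x}{x+1}\Big|\le\frac{8|x-J/2|+4}{J}.$$
The binomial variable is within $\sqrt{2Jt}$ of $J/2$ except with probability $2e^{-4t}$. For small $c_1$ we have $\sqrt{2Jt}+r\le J/4$. Summing $r$ consecutive ratios gives, for every $x$ with $|x-J/2|\le\sqrt{2Jt}$,
$$\Big|\ln\frac{p(x\pm r)}{p(x)}\Big|=O\Big(\frac{r^2+r\sqrt{Bt}}B\Big).$$
This proves both required inequalities, with additive error $e^{-B/8}+2e^{-4t}\le e^{-t}$. ∎

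## Appendix B. Proof of Lemma 2

Put
$$\Lambda=8n^2,\qquad\ell=\lceil\log_2(1/s)\rceil,\qquad\alpha=2^{-q-2\ell},\qquad N=2^{q+3\ell}.$$
We work on the torus $(\mathbb R/\Lambda\mathbb Z)^d$ with its uniform probability measure. The map $Q$ commutes with reduction modulo $\Lambda$. The two variables in the lemma lie in a common cube of side $2(kG+2)<\Lambda$, so this reduction does not change their distance.

**Step 1: High frequencies.** For $\nu\in\mathbb Z^d$, let $\chi_\nu(x)=e^{2\pi i\langle\nu,x\rangle/\Lambda}$. If $\|\nu\|_\infty>R$ and $Y\sim P$, then (1) gives
$$|\mathbb E\chi_\nu(Y)|\le\Big(\frac{\Lambda}{2\sigma R}\Big)^{1/b}\le\frac1n.$$
Clipping changes this expectation by at most $2/n$.

There are $(2N+1)^d=e^{O(K)}$ frequencies with $\|\nu\|_\infty\le N$. Apply Hoeffding's inequality to the real and imaginary parts of $\int\chi_\nu\,d\mu$, and take a union bound. Passing from $\mu$ to an admissible law costs at most $4/\sqrt n$. Hence, with probability at least $1-e^{-2K}/2$, every $X$ with an admissible law satisfies
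$$|\mathbb E\chi_\nu(X)|\le\sqrt{C_2K/n}\qquad\text{whenever }R<\|\nu\|_\infty\le N,$$
where $C_2\ge1$ is an absolute constant. Assume this from now on.

Let $\xi$ be independent of $S$, with independent coordinates whose density is the Fejér kernel of degree $N$. Its Fourier coefficients lie in $[0,1]$ and vanish for $\|\nu\|_\infty>N$. On $[-\Lambda/2,\Lambda/2]$, the Lebesgue density of a coordinate is at most $\Lambda/(4Nx^2)$. Thus
$$\Pr(\|\xi\|_\infty>\alpha)\le\frac{d\Lambda}{2N\alpha}\le\zeta.\tag{5}$$

Let $f$ be the density of $S+\xi$. The part of $f$ at frequencies $\|\nu\|_\infty>R$ has $L^2$ norm at most
$$\eta=(2N+1)^{d/2}(C_2K/n)^{(k-1)/2}.$$
For $C\ge2C_2$, the last inequality in (2) gives
$$2\log_2\eta\le dq+O(dbL)-k\log_2\frac n{C_2K}\le O(dbL)-k.$$
Since $k\ge CdbL$, we obtain $d\eta\le\zeta$ for large $C$.

**Step 2: Small translations.** On the circle $\mathbb R/\Lambda\mathbb Z$, let $D_r=\sum_{|\nu|\le r}\chi_\nu$, and consider the de la Vallée Poussin kernel $V=D_RD_{2R}/(2R+1)$. Its Fourier coefficients lie in $[0,1]$ and equal one for $|\nu|\le R$. By Parseval's identity,
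$$\|D_r\|_2^2=2r+1,\qquad\|D_r(\cdot+x)-D_r\|_2\le\frac{2\pi r|x|}\Lambda\|D_r\|_2.$$
Cauchy–Schwarz then gives $\|V(\cdot+x)-V\|_1\le27R|x|/\Lambda$.

Convolving $f$ with $V$ in one coordinate changes only frequencies with $\|\nu\|_\infty>R$. It therefore changes $f$ by at most $\eta$ in $L^2$, and hence in $L^1$. So translating that coordinate by $x$ changes $f$ by at most $2\eta+27R|x|/\Lambda$ in $L^1$. Summing over the coordinates, for $\|h\|_\infty\le s$,
$$d_{\rm TV}(S+\xi+h,S+\xi)\le d\eta+14dRs/\Lambda\le2\zeta.\tag{6}$$

**Step 3: Removing $\xi$.** Let $\mathcal B$ be the set of points having some coordinate within $2\alpha$ of $2^{-q-\ell}\mathbb Z$. Let $H$ be uniform on $[0,2^{-q-\ell})^d$. Any fixed point plus $H$ lies in $\mathcal B$ with probability at most $4d2^{-\ell}\le\zeta$. Since $\|H\|_\infty\le s$, (6) gives $\Pr(S+\xi+v\in\mathcal B)\le3\zeta$ for every $v$.

Combine this with (5). Except with probability $4\zeta$, we have $\|\xi\|_\infty\le\alpha$, and $S+v$ is farther than $\alpha$ from every cell boundary. In that case $Q(S+v)=Q(S+\xi+v)$. Applying this at $v$ and at $v+h$, and using (6) in between, gives the bound $4\zeta+2\zeta+4\zeta$. ∎

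## Appendix C. Details for the proof of Lemma 3

We prove (3). Write $\Sigma=\bar Y_1+\dots+\bar Y_m+U$, and set
$$\Gamma=d\ln\frac{n(mG+1)}s+\ln m=O(dbL).$$
The empty set never violates typicality.

**Large sets.** Suppose that $|A|\ln m>\Gamma$. Every $f_j$ is at most $(n/2s)^d$, so a violation at any such $A$ implies
$$f_m(\Sigma)<e^{-\Gamma}(n/2s)^d.$$
By (1), $\Sigma$ lies in a fixed cube of side $2(mG+1)$ except with probability $m/n$. Since $\Sigma$ has density $f_m$, the displayed event has probability at most
$$\frac mn+e^{-\Gamma}\Big(\frac{n(mG+1)}s\Big)^d\le\frac2m.$$

**Small sets.** Fix $A$ of size $j\ge1$ with $j\ln m\le\Gamma$. Put $t=3j\ln m$ and $B=\lfloor(m-j)/b\rfloor$. For large $c_0$ we have $j\le m/2$ and $B\ge m/(4b)$. The definition of $m$ then gives
$$d+t\le\theta\sigma^2B,\qquad\text{where }\theta=O(1/c_0).$$

By condition (a), the sub-Gaussian Hoeffding inequality and a net of the sphere [24], there is a ball $\mathcal D$ of radius $O(\sqrt{j(d+t)})$ that contains $\sum_{i\in A}\bar Y_i$ except with probability $e^{-t}\le1/2$.

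Let $P_a$ be the law with density $f_{m-j}(\cdot-a)$. This is the law of $\Sigma$ given $\sum_{i\in A}\bar Y_i=a$. For $a,a'\in\mathcal D$, apply Lemma 1 to the shift $a-a'$, with $r=O(\sqrt{\theta jB})$. Its conditions hold because $j\le t\le\theta B$. We obtain $P_a\approx_{\varepsilon,e^{-t}}P_{a'}$ with
$$\varepsilon=O\big(\theta j+\sqrt{\theta jt}\big)=O(\sqrt\theta)\,j\ln m.$$
For large $c_0$, this implies $4e^\varepsilon\le m^j$.

Averaging over $a'\in\mathcal D$ shows that, for every event $\mathcal E$ and every $a\in\mathcal D$,
$$P_a(\mathcal E)\le2e^\varepsilon\int_{\mathcal E}f_m+e^{-t}.$$
Take $\mathcal E=\{y:f_{m-j}(y-a)>m^jf_m(y)\}$. The first term on the right is then at most $P_a(\mathcal E)/2$, so $P_a(\mathcal E)\le2e^{-t}$. Including the case $a\notin\mathcal D$, the set $A$ violates typicality with probability at most $3m^{-3j}$.

The sum over all small sets is at most $3\big((1+m^{-3})^m-1\big)\le1/m$. Together with the bound for large sets, this proves (3). ∎

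## Appendix D. Proofs of Theorem 3 and Corollary 1

**Step 1: One slot.** Apply Theorem 2 to $Y_i=\gamma(w,Z_i)$ for each $w\in W$. The total failure probability is at most $|W|e^{-2K}\le e^{-K}$.

Let $\mathbf z$ differ from $\mathbf Z$ in at most $\sqrt n$ records, and let $\mathbf z'$ be a neighbor of $\mathbf z$. Fix $w$. The empirical laws $\pi,\pi'$ of their clipped gradients are admissible. They differ by moving mass $1/n$ from a point $a$ to a point $a'$.

Switch the $k$ slots of the minibatch from $\pi$ to $\pi'$, one at a time. At a given switch, let $S$ be the sum of the other slots. For an event $\mathcal E$, put $F(x)=\Pr(Q(S+x)\in\mathcal E)$ and $F_*=\inf_{|x|\le G}F(x)$. Theorem 2 gives $F(a)\le e^{\varepsilon_0}F_*+\delta_0$. Therefore
$$\int F\,d\pi-\int F\,d\pi'=\frac{F(a)-F(a')}n\le\frac{(e^{\varepsilon_0}-1)F_*+\delta_0}n\le\frac{2\varepsilon_0}n\int F\,d\pi'+\frac{\delta_0}n.$$
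The reverse inequality is symmetric. So each switch has parameters $(2\varepsilon_0/n,\delta_0/n)$.

**Step 2: All rounds.** Chaining the $k\le n$ switches shows that one round has parameters
$$\varepsilon_1=\frac{2k\varepsilon_0}n=O\Big(\frac{\sqrt{mkL}}n\Big),\qquad\delta_1\le e^2\delta_0\le\frac{300\,\delta}{nT},$$
with $\varepsilon_1\le2$. This holds for every $w$, and hence after every history.

The advanced composition theorem [12] states that $T$ adaptively chosen rounds with parameters $(\varepsilon_1,\delta_1)$ have joint parameters
$$\Big(\varepsilon_1\sqrt{2T\ln(1/\delta')}+T\varepsilon_1(e^{\varepsilon_1}-1),\ T\delta_1+\delta'\Big)$$
for every $\delta'>0$. Apply it to the pair $\mathbf z,\mathbf z'$ with $\delta'=\delta/2$. Since $n\ge C\ge1000$, Theorem 3 follows. ∎

*Arithmetic errors.* By Step 3 of Appendix B, arbitrary errors of at most $\alpha=2^{-q-O(bL)}$ in each coordinate of the sum change a round's output with probability at most $4\zeta$. This adds at most $4(1+e^2)\zeta$ to $\delta_1$, and the conclusion is unchanged.

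**Proof of Corollary 1.** Let $D(\mathbf z)$ be the number of replacements needed to reach a dataset at which $\mathcal M$ is not $(\varepsilon,\delta)$-private, capped at $\sqrt n$. Add Laplace noise of scale $\sqrt n/(2L)$ to $D(\mathbf z)$, and run $\mathcal M$ if the result exceeds $\sqrt n/2$. Since $D$ has sensitivity one, this test is $(2L/\sqrt n,0)$-differentially private.

Consider two neighbors. If $\mathcal M$ is private at either one, basic composition gives the claimed bound for this pair. Otherwise $D=0$ at both, and both are refused except with probability $e^{-L}/2\le\delta$.

Finally, $D(\mathbf Z)=\sqrt n$ on the event of Theorem 3. The test then refuses with probability $e^{-L}/2\le\delta$. ∎

## Appendix E. Proof of Theorem 4

Fix $\mathbf z$. For $w\in W$, put $x_i=\operatorname{clip}(\gamma(w,z_i))$. Let $S=S_I$ be the sum of these vectors over a uniform tuple $I\in[n]^{k-1}$, and let $Y=\gamma(w,\bar Z)$ be independent of it. We construct a set $\mathcal F_w$ of grid points such that:

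(i) a round on $\mathbf z$ at $w$ has its output in $\mathcal F_w$ with probability at least $1-\delta/T$;

(ii) $\Pr(Q(S+Y)\in\mathcal F_w)\le2/n$.

**Step 1: The attack.** Let $\mathcal E$ be the event that $y_t\notin\mathcal F_{w_t}$ for some $t$. By (i), it has probability at most $\delta$ on $\mathbf z$.

Replace $z_1$ by $\bar Z$. Index 1 is drawn in some round with probability at least $1-e^{-kT/n}$. Condition on the first such round $t$, on $w_t$, and on the first slot containing that index. The record $\bar Z$ has not been used yet, so it keeps its law.

Couple the other $k-1$ slots with independent uniform indices, so that a slot agrees with its uniform index whenever the latter is not 1. By (1), the sum in round $t$ then equals $S+Y$ except with probability $(k-1)/n+1/n$. By (ii), $\mathcal E$ occurs with conditional probability at least $1-3k/n$. Averaging over $\bar Z$ gives a suitable fixed neighbor $\mathbf z'$.

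**Step 2: The case $b=1$.** Let $\mathcal F_w$ be the set of all possible outputs on $\mathbf z$, so that (i) holds. Its cells have total volume at most $2^{-\Delta}$.

Add to $Y$ an independent uniform point of $[0,2^{-\Delta/(2d)}]^d$. The result has density at most $2^{\Delta/2}$. By condition (b), it is within total variation $\sqrt d\,2^{-\Delta/(2d)}/\sigma$ of $Y$. Hence the probability in (ii) is at most
$$2^{-\Delta/2}+n^22^{-\Delta/(2d)},$$
which is at most $2/n$ when $\Delta\ge C_1dL$.

**Step 3: Construction for general $b$.** Let $p$ be the mass function of $Q(S)$. Choose a quantile $\theta>0$ such that
$$\Pr\big(p(Q(S))>\theta\big)\le\frac1n\le\Pr\big(p(Q(S))\ge\theta\big).$$
Let $\mathcal A$ be the set of tuples $I$ with $p(Q(S_I))\ge\theta$. Their sums occupy at most $1/\theta$ cells.

Apply McDiarmid's inequality to the Hamming distance from $\mathcal A$. Since $\mathcal A$ has measure at least $1/n$, the lower tail shows that the mean distance is at most $\sqrt{(k/2)\ln n}$. The upper tail then shows that the distance is at most $\rho=\sqrt{kL}$ except with probability $\delta/T$. So (i) holds for
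$$\mathcal F_w=\{Q(S_I+x_i):\operatorname{dist}(I,\mathcal A)\le\rho,\ i\in[n]\}.$$
Changing at most $\rho$ summands and adding one more produces at most $n^{2\rho+1}$ translations. A translated cell meets at most $2^d$ cells. Therefore $|\mathcal F_w|\le2^dn^{2\rho+1}/\theta$.

**Step 4: Property (ii) for general $b$.** Let $H$ be independent and uniform on $[0,2^{-q})^d$. Let $f$ be the subprobability density of $Q(S)+H$ on the event $p(Q(S))\le\theta$. It is bounded by $\theta2^{qd}$, and its support has volume at most $2^{-\Delta}$. Hence
$$\|f\|_2^2\le\theta2^{qd},\qquad\|f\|_1^2\le2^{-\Delta}\|f\|_2^2.$$

Let $P$ be the law of $Y$. Apply Plancherel's identity, splitting the frequencies at $\|\omega\|_\infty=2^{\Delta/(2d)}$. Use $|\hat f|\le\|f\|_1$ below this value and (1) above it. This gives
$$\|f*P\|_2^2\le\big(2^{-\Delta/2}+10n^22^{-\Delta/(db)}\big)\|f\|_2^2.$$

If $Q(S+Y)\in\mathcal F_w$, then $Q(S)+H+Y$ lies in a cell of $\mathcal F_w$ or an adjacent one. These cells have total volume at most $3^d|\mathcal F_w|2^{-qd}$. By Cauchy–Schwarz,
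$$\Pr(Q(S+Y)\in\mathcal F_w)\le\frac1n+\Big[6^dn^{2\rho+1}\big(2^{-\Delta/2}+10n^22^{-\Delta/(db)}\big)\Big]^{1/2}.$$
The last term is at most $1/n$ when $\Delta\ge C_1db(d+\rho L)$, which is the second hypothesis of the theorem. ∎

## Appendix F. Proof of Proposition 1

Since $\mathbb Ee^{Z_{i,1}^2}=\sqrt2$, Markov's inequality gives $\sum_iZ_{i,1}^2\le n$ with probability at least $1-e^{-n/2}$. Fix such a dataset. Replace its first record by whichever of $\pm Ge_1$ moves the first coordinate of the clipped gradient by at least $G$. Write $\mathbb E$ and $\mathbb E'$ for expectations on the two datasets.

Let $g=(kT)^{-1}\sum_ty_{t,1}$ and $\varphi=g-\mathbb Eg$. Without rounding, $g$ is the average of $kT$ independent draws. Each draw has variance at most one on the first dataset, and the two means differ by at least $G/n$. Rounding lowers $g$ by at most $2^{-q}$. Hence
$$|\varphi|\le3G,\qquad\mathbb E|\varphi|\le(kT)^{-1/2}+2^{-q},\qquad|\mathbb E'\varphi|\ge G/n-2^{-q}.$$

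Apply the privacy inequalities to the positive and negative parts of $\varphi$, which have equal means under $\mathbb E$. This gives
$$|\mathbb E'\varphi|\le\sinh(\varepsilon)\,\mathbb E|\varphi|+6G\delta\le\tfrac32\varepsilon\,\mathbb E|\varphi|+6G\delta.$$
The assumptions on $q$ and $\delta$ now yield $G/(2n)\le\frac32\varepsilon(kT)^{-1/2}$. ∎

## Appendix G. Proof of Lemma 4

**Part 1.** The gradient is $\operatorname{sign}(\langle w,x\rangle-y)\,x$, so condition (a) passes from the features to the gradient.

Condition on the unperturbed point and on the residual $\langle w,x\rangle-y$. The gradient is then Gaussian, with covariance
$$\sigma^2\Big(I-\frac{ww^\top}{1+|w|^2}\Big)\succeq\frac{\sigma^2}2I.$$
By Pinsker's inequality, a shift by $h$ moves this law by at most $|h|/\sigma$ in total variation. The bound is preserved under mixtures, which proves (b).

**Part 2.** Scale the loss so that $|\gamma|\le1/2$ on $W_0$ and the support of the data. Then (a) holds.

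We use van der Corput's estimate in the following form [23, Ch. VIII, §2.2]. Suppose that $\psi$ is smooth and supported in a ball on which some partial derivative of order $j\ge1$ of a real function $\phi$ is bounded away from zero. Then $|\int e^{i\tau\phi}\psi|\le A\tau^{-1/j}$ for $\tau\ge1$. The constant $A$ depends only on $j$, $\psi$, the ball, that lower bound, and a bound on $\|\phi\|_{C^{j+1}}$.

For each label, unit vector $u$ and $w\in W_0$, the function $\phi(x)=\langle u,\gamma(w,x,y)\rangle$ is analytic and nonconstant. So at each $x$, some derivative of positive order is nonzero. It stays bounded away from zero in a neighborhood of $(u,w,x)$. Compactness and finite partitions of unity give a constant $A'$ and an integer $\kappa\ge1$ such that
$$\big|\mathbb Ee^{i\langle\omega,\gamma(w,\bar Z)\rangle}\big|\le A'|\omega|^{-1/\kappa}\qquad\text{for all }w\in W_0,\ |\omega|\ge1.$$

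Take $b=\kappa(d+2)$. The characteristic function of a sum of $b$ gradients is at most a constant times $|\omega|^{-d-2}$. By Fourier inversion, this sum has a density that is Lipschitz uniformly in $w$. The density is supported in the ball of radius $b$, so (b) holds for some $\sigma>0$.

For logistic regression, with $y=\pm1$,
$$\langle u,\gamma(w,x,y)\rangle=-\frac{y\langle u,x\rangle}{1+e^{y\langle w,x\rangle}}.$$
This function is analytic, vanishes at $x=0$, and does not vanish at $x=u$. It is therefore nonconstant. ∎
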